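\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\Dn}{\widehat{\Delta}_{n}}
\newcommand{\Ih}{\widehat{I}_{n}}
\newcommand{\Jh}{\widehat{J}_{n}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Pearson's Chi-square test under fixed alternatives with infinitely many categories: limit laws, consistency and power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two categorical variables have infinitely many levels, the observed contingency table grows with the sample size $n$ although the joint distribution is fixed. We study Pearson's test of independence in this setting. For every distribution with finite mean square contingency $\Delta$, we give a necessary and sufficient condition for the statistic, centered at $\Delta$, to have a mean-zero normal limit at rate $\sqrt n$. For arbitrary margins, the test is consistent at all levels against all alternatives with these margins if and only if the product of the expected numbers of observed rows and columns is $o(n)$. We then find the logarithmic asymptotics of the type II error $\beta_n$ of the usual Chi-square test, assuming that the dependence ratio is bounded away from zero and infinity and that the margins decay regularly and faster than a power $i^{-2-\delta}$. For Zipf margins with exponents $a,b>2$, this gives $\log\beta_n\sim-\sqrt{(a-2)(b-2)\Delta n}\,\log n$. The error is thus not exponentially small, even when the statistic is asymptotically normal. Stable limits are obtained for a range of Zipf margins when the ratio is bounded and has a positive limit. In contrast, the permutation tests based on distance covariance and on Zelterman's statistic attain the optimal exponential rate against every alternative.
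\end{abstract}

\section{Introduction}
Pearson's Chi-square test is often applied to variables, such as words, species or haplotypes, whose categories cannot be listed in advance. The analyst tabulates the categories that occur in the sample, and a larger sample gives a larger table. To describe this, let $(X,Y)$ take values in $\{1,2,\ldots\}^2$ with joint probabilities $\pi=(\pi_{ij})$ and margins $p_i=\pi_{i+}$, $q_j=\pi_{+j}$. Categories of probability zero are discarded, so finite tables are included, and both margins are arranged in decreasing order. In terms of the dependence ratio $\rho_{ij}=\pi_{ij}/(p_iq_j)$, the hypotheses are
\[
H_0:\rho_{ij}=1\text{ for all }(i,j),\qquad H_a:\rho_{ij}\ne1\text{ for some }(i,j).
\]
Let $n_{ij}$, $n_{i+}$ and $n_{+j}$ be the counts in an i.i.d.\ sample $(X_1,Y_1),\ldots,(X_n,Y_n)$. Pearson's statistic is $n\Dn$, where
\[
\Dn=\sum_{i,j}\frac{n_{ij}^2}{n_{i+}n_{+j}}-1
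\qquad\text{estimates}\qquad
\Delta=\Delta(\pi)=\sum_{i,j}\pi_{ij}\rho_{ij}-1,
\]
with the convention $0/0=0$. Write $\Ih$ and $\Jh$ for the numbers of nonempty rows and columns, and $I_n$ and $J_n$ for their expectations. We consider two calibrations at a level $\alpha\in(0,1)$. The \emph{Chi-square test} rejects when $n\Dn$ exceeds the $1-\alpha$ quantile of the Chi-square distribution with $(\Ih-1)(\Jh-1)$ degrees of freedom. The \emph{permutation test} rejects when the statistic exceeds its $1-\alpha$ quantile under a uniformly random pairing of the $X$'s with the $Y$'s.

For tables of fixed size, Mitra (1958) and Meng \& Chapman (1966), following Cochran (1952), found the limiting power under local alternatives. Error exponents under fixed alternatives go back to Hoeffding (1965); see Harsha et al.\ (2024) for refinements under a simple null. Our starting point is Q.~Zhang (2024), who used the delta method to derive normal limits for $\Dn$ and for two distance covariance statistics under fixed alternatives, and based power approximations on them. That paper assumes fixed dimensions and leaves diverging dimensions as an open problem. If the alternative is held fixed, the dimensions can diverge only through an infinite support, which is the case treated here.

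Work on growing tables has mostly concerned distributions that change with $n$ (Morris, 1975; Quine \& Robinson, 1985; Rempa{\l}a \& Weso{\l}owski, 2016). Haberman (1988) showed that small expected counts can make Chi-square tests badly biased, and Zelterman (1987) proposed subtracting a linear term from the statistic in sparse tables. The same linear term drives our results. Berrett \& Samworth (2021) documented the unreliable size of Pearson's test and proposed a test based on unbiased distance covariance, whose theory covers countable alphabets (Berrett et al., 2021). For fixed distributions on countable alphabets, plug-in estimates of entropy and mutual information were studied by Antos \& Kontoyiannis (2001), and a normal law for entropy was given by Z.~Zhang \& X.~Zhang (2012). We are not aware of corresponding results for Pearson's statistic, which, unlike entropy, can be estimated inconsistently by plug-in even when it is finite.

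We obtain three main results. First, assuming only $\Delta<\infty$, Theorem \ref{thm1} characterizes the distributions for which $\sqrt n(\Dn-\Delta)$ has a centered normal limit. Second, for arbitrary margins, Theorem \ref{thm3} shows that $I_nJ_n=o(n)$ is necessary and sufficient for consistency at all levels against all alternatives with these margins. Third, for regularly decaying margins with tail exponents above $2$ and a ratio bounded away from zero and infinity, Theorem \ref{thm4} gives the logarithm of the type II error of the Chi-square test up to a factor $1+o(1)$. This error is governed by a mechanism that finite tables do not have: a sample with unusually many distinct categories raises the critical value above the statistic. We also find stable limits for Zipf margins (Theorem \ref{thm2}), and show that three other permutation tests are free of these defects (Theorem \ref{thm5}).

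Section 2 states the results, Section 3 works out two examples, and Section 4 discusses their scope. All proofs are in the Appendix.

\section{Asymptotic distributions and power}
Throughout, $c$ and $C$ denote positive constants that do not depend on $n$. We split the statistic as $\Dn=L_n+Q_n-1$, where
\[
L_n=\sum_{i,j}\frac{n_{ij}}{n_{i+}n_{+j}},\qquad
Q_n=\sum_{i,j}\frac{n_{ij}(n_{ij}-1)}{n_{i+}n_{+j}}.
\]
Zelterman's statistic is $n(Q_n-1)$. In a finite table $L_n$ is of order $1/n$. In an infinite table, one observation that is alone in its row and in its column adds $1$ to $L_n$.

\subsection{Under the null hypothesis}
Under $H_0$ and given the margins, the pairing is uniformly random. We mark probabilities and moments under this pairing with a star. Let $z_n$ and $z_n^*$ be the critical values for $\Dn$ of the Chi-square and permutation tests, and put $\widehat\theta_n=\Ih\Jh/n$. A Chi-square quantile with $d$ degrees of freedom equals $d+O(\sqrt d)$, so
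\begin{equation}\label{crit}
z_n=\widehat\theta_n+O\{(\Ih+\Jh)/n\}.
\end{equation}
The permutation critical value is controlled by the same quantity. The moments in the next lemma are classical (compare Haldane, 1940).

\begin{Lem}\label{lem1}
For $n\ge2$ we have $E^*L_n=\widehat\theta_n$, $\Var^*L_n\le2\widehat\theta_n$ and $E^*Q_n\le1$. Consequently, with $C$ depending only on $\alpha$,
\begin{equation}\label{critp}
\widehat\theta_n-1-C\widehat\theta_n^{1/2}\le z_n^*\le\widehat\theta_n/\alpha.
\end{equation}
Along any sequence of tables whose empirical margins converge in $\ell^1$, $Q_n\to1$ in $P^*$-probability.
\end{Lem}

\subsection{Under alternative hypotheses}
For each cell define
\[
T_{ij}=\frac{n_{ij}^2}{n_{i+}n_{+j}},\qquad
u_{ij}=\frac{\pi_{ij}}{p_i},\qquad v_{ij}=\frac{\pi_{ij}}{q_j},\qquad
w_{ij}=\frac1{(1+np_i)(1+nq_j)}.
\]
Our substitute for the delta method is an exact formula for the mean of $T_{ij}$, together with a variance bound that does not involve the dimensions.

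\begin{Lem}\label{lem2}
Let $n\ge8$ and $G_{ij}(s,t)=1-p_is-q_jt+\pi_{ij}st$. For every $\pi$,
\[
ET_{ij}=\pi_{ij}\rho_{ij}\{1-(1-p_i-q_j+\pi_{ij})^n\}+e_{ij},
\]
where
\[
e_{ij}=n\pi_{ij}(1-u_{ij})(1-v_{ij})\int_0^1\!\!\int_0^1\left\{G_{ij}^{n-1}+(n-1)\pi_{ij}st\,G_{ij}^{n-2}\right\}ds\,dt,
\]
and the double integral lies between $cw_{ij}$ and $Cw_{ij}$. Moreover, for every set $\cC$ of cells,
\[
\Var\Big(\sum_{\cC}T_{ij}\Big)\le C\sum_{\cC}\left(\frac{\pi_{ij}\rho_{ij}^2}{n}+n\pi_{ij}w_{ij}^2\right).
\]
The constants are absolute.
\end{Lem}

For $\Delta<\infty$, the influence function and the corresponding linear statistic are
\[
\psi_{ij}=2\rho_{ij}-E(\rho_{XY}\mid X=i)-E(\rho_{XY}\mid Y=j),\qquad
Z_n=\frac1{\sqrt n}\sum_{k=1}^n\psi_{X_kY_k}.
\]
Put $\sigma^2=E\psi_{XY}^2$ and
\[
\Gamma_n=\sum_{i,j}n\pi_{ij}(1-u_{ij})(1-v_{ij})\min(1,\sqrt n\,w_{ij}).
\]

\begin{Thm}\label{thm1}
Let $\Delta<\infty$. Then $\sqrt n(\Dn-\Delta)$ converges in distribution to a normal law with mean zero (possibly degenerate) if and only if
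\[
\sum_{i,j}\pi_{ij}\rho_{ij}^2<\infty\qquad\text{and}\qquad\Gamma_n\to0.
\]
In that case $\sqrt n(\Dn-\Delta)=Z_n+o_P(1)$, and the limit is $N(0,\sigma^2)$.
\end{Thm}

For a finite table $\Gamma_n=O(n^{-1/2})$, and we recover the normal limit of Q.~Zhang (2024). (Our $\psi$ agrees with the term-by-term derivatives in Appendix A.2 of that paper. In its summary formula the sums of squares carry an extra factor $2$.) If $\rho$ is bounded, then $\Gamma_n\le CI_nJ_n/\sqrt n$, so $I_nJ_n=o(\sqrt n)$ is sufficient. It is not necessary, because most of the bias can come from cells that are rarely occupied. The next theorem locates the boundary for Zipf margins and gives the limit beyond it.

\begin{Thm}\label{thm2}
Let $p_i\sim Ai^{-a}$ and $q_j\sim Bj^{-b}$ with $1<a\le b$. Suppose that $\rho$ is bounded and that $\rho_{ij}\to\rho_\infty>0$ as $\min(i,j)\to\infty$. If $1/a+1/b>1$, then $\Dn\to\infty$ in probability. If $1/a+1/b<1$, put $\gamma=1-1/b$ and
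\[
d_n=\begin{cases}n^{-1}(n^{1/a})^{1/\gamma},&a<b,\\ n^{-1}(n^{1/a}\log n)^{1/\gamma},&a=b.\end{cases}
\]
Then
\[
\Dn-\Delta=n^{-1/2}Z_n+d_nS_n+o_P(n^{-1/2}),\qquad S_n\xrightarrow{d}S,
\]
where $S$ is positive stable: $Ee^{-\lambda S}=\exp(-C_0\lambda^\gamma)$ for some $C_0\in(0,\infty)$. In particular, the limit is normal if $2/a+1/b<1$, while $(\Dn-\Delta)/d_n\xrightarrow{d}S$ if $1/a+1/b<1<2/a+1/b$ or $a=b=3$.
\end{Thm}

\subsection{The power function}
We first decide when the power tends to one.

\begin{Thm}\label{thm3}
Fix any margins $p$ and $q$. Parts (i)--(iii) hold for both the Chi-square test and the permutation test based on $\Dn$.
\begin{enumerate}
\item[(i)] If $I_nJ_n/n\to0$, the power tends to $1$ at every level against every alternative with these margins.
\item[(ii)] Otherwise there are a level and an alternative with these margins for which the power tends to $0$ along a subsequence.
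\item[(iii)] If $I_nJ_n/n\to\infty$, $\rho$ is bounded and $\sup_{i,j>m}\rho_{ij}<1$ for some $m$, the power tends to $0$ at every level.
\item[(iv)] If $p_i\sim Ai^{-a}$ and $q_j\sim Bj^{-b}$ with $1/a+1/b>1$, and $\rho_{ij}=1$ for all but finitely many cells, the power of the permutation test tends to $\alpha$.
\end{enumerate}
\end{Thm}

The dependence in (iii) can be strong. Take any finite table and add an arbitrarily small mass, spread along the first column in proportion to $i^{-3/2}$ and along the first row in proportion to $j^{-3/2}$. The result satisfies (iii). Hence the alternatives against which the power tends to zero are dense in total variation.

We turn to the rate at which the type II error $\beta_n$ vanishes, under the following condition.

\medskip\noindent
\textbf{Condition R.} \emph{The ratio $\rho$ is bounded away from $0$ and $\infty$. Both margins have infinite support, the sequences $\log(1/p_i)$ and $\log(1/q_j)$ are regularly varying, and}
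\[
\frac{\log(1/p_i)}{\log i}\to a\in(2,\infty],\qquad\frac{\log(1/q_j)}{\log j}\to b\in(2,\infty].
\]

\noindent
The condition allows Zipf margins with exponents above $2$, as well as lognormal, Weibull, geometric and Poisson tails. The two margins may be of different types. With $\KL$ denoting Kullback--Leibler divergence, define for $\theta\ge0$
\begin{align*}
\kappa(\theta)&=\inf\{\KL(\nu\|\pi):\Delta(\nu)\le\theta\},\\
H_n(\theta)&=\min_{k,l:\ kl\ge\theta n}\Big\{\sum_{i\le k}\log_+\frac1{np_i}+\sum_{j\le l}\log_+\frac1{nq_j}\Big\},
\end{align*}
where $\nu$ ranges over joint distributions and $k,l$ over nonnegative integers. On the logarithmic scale, $n\kappa(\theta)$ is the cost of lowering the statistic to $\theta$, and $H_n(\theta)$ is the cost of raising the critical value to $\theta$.

\begin{Thm}\label{thm4}
Let $\pi$ be an alternative satisfying Condition R, and put
\[
\mathcal E_n=\inf_{0\le\theta\le\Delta}\{n\kappa(\theta)+H_n(\theta)\}.
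\]
At every level, the Chi-square test satisfies $-\log\beta_n\sim\mathcal E_n$. The permutation test based on $\Dn$ satisfies $c\,\mathcal E_n\le-\log\beta_n\le C\mathcal E_n$ for large $n$.
\end{Thm}

\begin{Cor}\label{cor1}
Under the conditions of Theorem \ref{thm4}, the following hold for the Chi-square test.
\begin{enumerate}
\item[(i)] If $a,b<\infty$, then $-\log\beta_n\sim\sqrt{(a-2)(b-2)\,\Delta\,n}\;\log n$.
\item[(ii)] If $\log(1/p_i)\sim Ai$ and $\log(1/q_j)\sim Bj$, then
\[
-\frac1n\log\beta_n\to\inf_\nu\left\{\KL(\nu\|\pi)+\sqrt{AB}\,\Delta(\nu)\right\}<\kappa(0).
\]
\item[(iii)] If $i^{-1}\log(1/p_i)\to\infty$ and $j^{-1}\log(1/q_j)\to\infty$, then $-n^{-1}\log\beta_n\to\kappa(0)$.
\end{enumerate}
\end{Cor}

These losses can be avoided by a different choice of statistic. Let
\[
\widehat D_n=\sum_{i,j}\left(\frac{n_{ij}}n-\frac{n_{i+}n_{+j}}{n^2}\right)^2
\]
be the plug-in estimate of squared distance covariance (Sz\'ekely et al., 2007), and let $\widetilde D_n$ be the unbiased estimate of Berrett \& Samworth (2021). They are the V- and U-statistics of one bounded kernel, so $|\widehat D_n-\widetilde D_n|\le C/n$. The next result uses the argument from Sanov's theorem that Zhu et al.\ (2021) applied to kernel one- and two-sample tests. Lemma \ref{lem1} extends it to $Q_n$, which is not a continuous functional of the table.

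\begin{Thm}\label{thm5}
For every alternative $\pi$ and every level, the permutation tests based on $\widehat D_n$, $\widetilde D_n$ and $Q_n$ satisfy $-n^{-1}\log\beta_n\to\kappa(0)\in(0,\infty)$. No sequence of tests of level $\alpha$ under all independent distributions has a larger exponent.
\end{Thm}

\section{Examples}
We extend a model of Berrett \& Samworth (2021), also used by Q.~Zhang (2024), to infinite tables. Let $q=p$ and
\[
\pi_{ij}=\begin{cases}p_ip_j+(-1)^{i+j}\epsilon,&i,j\le2,\\ p_ip_j,&\text{otherwise},\end{cases}
\qquad0<\epsilon<p_1p_2.
\]
The ratio is bounded away from $0$ and $\infty$, and $\Delta=\epsilon^2(1/p_1+1/p_2)^2$. We consider two choices of margins.
\begin{itemize}
\item Setting 1: $p_i$ is proportional to $i^{-a}$.
\item Setting 2: $p_i=2^{-i}$.
\end{itemize}
For Setting 1, the theorems give the following behavior.

\begin{center}
\begin{tabular}{lll}
\hline\hline
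Exponent&Statistic $\Dn$&Power\\
\hline
$1<a<2$&tends to $\infty$&permutation test: tends to $\alpha$\\
$2<a\le3$&stable limit of index $1-1/a$&Chi-square test: $\log\beta_n\sim-(a-2)\sqrt{\Delta n}\log n$\\
$a>3$&normal limit&Chi-square test: $\log\beta_n\sim-(a-2)\sqrt{\Delta n}\log n$\\
\hline\hline
\end{tabular}
\end{center}

For $a<2$ the dependence lies among the most frequent categories, yet in the limit Pearson's permutation test does no better than a test that ignores the data. For $a>3$, extrapolating the normal limit would suggest $\log\beta_n\approx-n\Delta^2/(2\sigma^2)$, which has the wrong order.

In Setting 2, $I_nJ_n$ is of order $\log^2n$, so the statistic is asymptotically normal. The Chi-square test has exponent $\inf_\nu\{\KL(\nu\|\pi)+\Delta(\nu)\log2\}$, which is strictly below $\kappa(0)$. In both settings the tests of Theorem \ref{thm5} attain $\kappa(0)$.

\section{Discussion and conclusions}
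On infinite tables, asymptotic normality, consistency and an optimal error exponent require different conditions. For equal Zipf margins with a bounded ratio that has a positive limit, normality requires an exponent above $3$. Consistency against all alternatives with these margins requires an exponent above $2$. Under Condition R, even geometric margins are too heavy for the Chi-square test to reach the optimal exponent. A normal approximation, although valid, therefore says little about how fast the power approaches one.

Theorem \ref{thm5} gives one precise sense in which distance covariance tests are more powerful than Pearson's, as has been reported in simulations. It also shows that Pearson's weights need not be abandoned. Replacing $n_{ij}^2$ by $n_{ij}(n_{ij}-1)$ and calibrating by permutation restores consistency and the optimal exponent for every distribution.

Several questions remain. Theorem \ref{thm4} is accurate on the logarithmic scale only, so it is not a finite-sample power formula. For the permutation test it gives the order but not the constant. It does not cover unbounded ratios, or Zipf margins with $a\le2<b$ and $1/a+1/b<1$, for which the tests are still consistent. We have not considered tables with more than two variables.

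\section*{Appendix}
We drop the subscripts when working with one cell, and write $N=n_{ij}$, $r=n_{i+}$ and $r'=n_{+j}$. We use the following standard facts. The functional $\Delta(\cdot)$ is lower semicontinuous by Fatou's lemma, so $\liminf\Dn\ge\Delta$ almost surely. It does not increase when categories are merged, by the Cauchy--Schwarz inequality. Also, $I_n=\sum_i\{1-(1-p_i)^n\}$ is $o(n)$ and is of the same order as $\sum_inp_i/(1+np_i)$, and $\Ih/I_n\to1$ in probability (Karlin, 1967).

\section*{A.1. Proof of Lemma \ref{lem1}}
Under $P^*$ the count $N$ is hypergeometric, with $E^*N=rr'/n$ and $E^*N(N-1)=r(r-1)r'(r'-1)/\{n(n-1)\}$. Hence
\[
E^*L_n=\widehat\theta_n,\qquad E^*Q_n=\frac{(n-\Ih)(n-\Jh)}{n(n-1)}\le1.
\]
The statistic $L_n$ is a linear permutation statistic with scores $x_k=1/n_{X_k+}$ and $y_k=1/n_{+Y_k}$. Therefore
\begin{equation}\label{permvar}
\Var^*L_n=\frac1{n-1}\sum_k(x_k-\bar x)^2\sum_k(y_k-\bar y)^2\le\frac{\Ih\Jh}{n-1}.
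\end{equation}
The upper bound in (\ref{critp}) follows from $\Dn\ge0$, $E^*\Dn\le\widehat\theta_n$ and Markov's inequality. The lower bound follows from $\Dn\ge L_n-1$ and Chebyshev's inequality.

If the empirical margins converge to $p'$ and $q'$, then the $(i,j)$ term of $Q_n$ tends to $p_i'q_j'$ in $P^*$-probability whenever $p_i'q_j'>0$. Thus $(1-Q_n)_+\to0$ in $P^*$-probability. Together with $E^*Q_n\le1$, this gives $Q_n\to1$.\qed

\section*{A.2. Proof of Lemma \ref{lem2}}
\emph{The mean.} For a sample of size $k$ we have $E(1-s)^r(1-t)^{r'}=G^k$. Write $N^2=N+N(N-1)$, fix one or two observations in the cell, and use $1/r=\int_0^1(1-s)^{r-1}ds$. This gives
\begin{equation}\label{two}
E\frac N{rr'}=n\pi\iint G^{n-1},\qquad
E\frac{N(N-1)}{rr'}=n(n-1)\pi^2\iint(1-s)(1-t)G^{n-2}.
\end{equation}
We have $\partial_sG=-p(1-ut)$, $\partial_tG=-q(1-vs)$ and $uv=\pi\rho$. In the second integral, substitute
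\[
(1-s)(1-t)=(1-ut)(1-vs)-(1-v)s(1-ut)-(1-u)t(1-vs)+(1-u)(1-v)st.
\]
Put $P_{st}=G(s,t)^n$ for $s,t\in\{0,1\}$, and $K=n\pi\iint G^{n-1}$. Since
\[
\partial_s\partial_tG^n=n\pi G^{n-1}+n(n-1)pq(1-ut)(1-vs)G^{n-2},
\]
the first of the four terms contributes $uv(1-P_{10}-P_{01}+P_{11})-uvK$. Integrating by parts in $s$, the second contributes
\[
-u(1-v)K+n\pi u(1-v)\int_0^1G(1,t)^{n-1}dt=-u(1-v)K+uv(P_{10}-P_{11}).
\]
By symmetry the third contributes $-v(1-u)K+uv(P_{01}-P_{11})$. Adding the fourth term and $E\{N/(rr')\}=K$ gives $ET=uv(1-P_{11})+e$, as claimed.

Since $0\le G\le1-\max(ps,qt)$ and $(n-1)\pi st\le nps$, the integrand in $e$ is at most $Ce^{-n(ps+qt)/8}$. Its integral is therefore at most $Cw$. On the rectangle $4s\le1/(1+np)$, $4t\le1/(1+nq)$ we have $G^{n-1}\ge1/2$, so the integral is at least $w/32$.

\medskip\noindent
\emph{The variance.} A binomial variable $V$ with parameters $(k,p)$ satisfies $E(1+V)^{-x}\le C_x(1+kp)^{-x}$. Fixing $h$ observations in the cell and applying the Cauchy--Schwarz inequality, we obtain, for integers $0\le h,x,y\le3$ and a sample of size $n$ or $n-1$,
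\begin{equation}\label{mom}
E\frac{N(N-1)\cdots(N-h+1)}{(1+r)^x(1+r')^y}\le\frac{C(n\pi)^h}{(1+np)^x(1+nq)^y}.
\end{equation}
By the Efron--Stein inequality, the variance is at most $n$ times the mean square change in $\sum_\cC T$ caused by adding the $n$th observation. Let the counts now refer to the first $n-1$ observations, and let $T_{i+}$ and $T_{+j}$ be the sums of $T$ over the cells of $\cC$ in row $i$ and column $j$. If the new observation falls in $(i,j)$, the absolute change is at most
\[
1_\cC(i,j)\frac{2N+1}{(1+r)(1+r')}+\frac{T_{i+}}{1+r}+\frac{T_{+j}}{1+r'}.
\]
By Jensen's inequality, $T_{i+}^2\le\sum_{j:(i,j)\in\cC}n_{ij}^3/(n_{i+}n_{+j}^2)$, and similarly for columns. Applying (\ref{mom}) to each of the three terms bounds the variance by $C\sum_\cC\{n\pi+(n\pi)^3\}w^2$. Finally, $(n\pi)^3w^2\le\pi\rho^2/n$.\qed

\section*{A.3. Proof of Theorem \ref{thm1}}
We first linearize the sum over cells of small weight.

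\begin{Lem}\label{lem3}
Suppose $\sum\pi\rho^2<\infty$. Let $1/n\le y_n\le n^{-c}$ for large $n$, and put $\cC_n=\{(i,j):w_{ij}\le y_n\}$. Then
\[
\sum_{\cC_n}(T-\pi\rho)=n^{-1/2}Z_n+\sum_{\cC_n}e+R_n+o_P(n^{-1/2}),
\]
where $ER_n=0$ and $ER_n^2\le Cy_n\sum_{\cC_n}e+o(1/n)$, with $C$ absolute.
\end{Lem}

\begin{proof}
On $\cC_n$ we have $1+n\max(p,q)\ge n^{c/2}$. By Lemma \ref{lem2}, $\sum_{\cC_n}(ET-\pi\rho-e)=o(n^{-1/2})$.

For a finite set $F$ of cells, Lemma \ref{lem2} gives $\sum_F(ET-\pi\rho)=O(1/n)$, and the delta method gives
\[
\sum_F(T-ET)=\frac1n\sum_{k=1}^n\psi^F_{X_kY_k}+o_P(n^{-1/2}).
\]
Here $\psi^F$ is defined like $\psi$, with $\rho1_F$ in place of $\rho$. As $F$ increases to the whole table, $\psi^F\to\psi$ in $L^2(\pi)$. Each fixed cell lies in $\cC_n$ for large $n$. We can therefore choose finite sets $F_n\subset\cC_n$ that exhaust the table so slowly that $\sum_{F_n}(T-ET)=n^{-1/2}Z_n+o_P(n^{-1/2})$.

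Put $R_n=\sum_{\cC_n\setminus F_n}(T-ET)$ and apply the variance bound in Lemma \ref{lem2}. The terms $\pi\rho^2/n$ sum to $o(1/n)$. If $u>1/2$, then $\rho=u/q>1/(2q)$, so $n\pi w^2\le4\pi\rho^2/n$. The same holds if $v>1/2$. In all other cells $n\pi w^2\le Cy_ne$.
\end{proof}

\noindent
\emph{Step 1: a decomposition.} In Steps 1--3 we assume $\sum\pi\rho^2<\infty$, so that $Z_n\xrightarrow{d}N(0,\sigma^2)$. Fix $\epsilon\in(0,1)$, take $y_n=\epsilon/\sqrt n$, and let $\cB_n$ be the complement of $\cC_n$. Define
\[
\mu_n=n\pi(\cB_n),\qquad\Lambda_n=\sqrt n\sum_{\cC_n}e,\qquad V_n=\sqrt n\sum_{\cB_n}T.
\]
Since $\sum_{\cB_n}\pi\rho^2\to0$, the Cauchy--Schwarz inequality gives $\sqrt n\sum_{\cB_n}\pi\rho=o(\sqrt{\mu_n})$. By Lemma \ref{lem3},
\begin{equation}\label{dec}
W_n:=\sqrt n(\Dn-\Delta)-Z_n=\Lambda_n+\sqrt nR_n+V_n-o(\sqrt{\mu_n})+o_P(1),
\qquad nER_n^2\le C\epsilon\Lambda_n+o(1).
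\end{equation}
On $\cB_n$ both $p$ and $q$ are below $1/(\epsilon\sqrt n)$. A cell of $\cB_n$ with $\max(u,v)>1/2$ thus has $\rho>\epsilon\sqrt n/2$, and such cells have total probability $o(1/n)$. Hence
\begin{equation}\label{gam}
c(\Lambda_n+\epsilon\mu_n)-o(1)\le\Gamma_n\le C\Lambda_n+\mu_n.
\end{equation}

\noindent
\emph{Step 2: sufficiency.} If $\Gamma_n\to0$, then $\Lambda_n\to0$ and $P(V_n\ne0)\le\mu_n\to0$. By (\ref{dec}), $W_n=o_P(1)$.

\medskip\noindent
\emph{Step 3: necessity of $\Gamma_n\to0$.} Suppose that $Z_n+W_n$ has a centered normal limit. Then $W_n$ is tight. Let $M_n$ be the number of observations in $\cB_n$, which is binomial with mean $\mu_n$. Let $\Xi_n$ be the sum of $wrr'$ over these observations. Given that a specified observation lies in a cell, $E(rr')\le(1+np)(1+nq)+n\pi\le2/w$, so $E\Xi_n\le2\mu_n$. Since $T\ge N/(rr')$ and $\sqrt n>\epsilon/w$ on $\cB_n$, the Cauchy--Schwarz inequality gives
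\begin{equation}\label{vlow}
V_n\ge\epsilon M_n^2/\Xi_n.
\end{equation}
By Chebyshev's inequality, for every $x>0$,
\begin{equation}\label{cheb}
P(\Lambda_n+\sqrt nR_n<-x)\le\frac{C\epsilon\Lambda_n+o(1)}{(\Lambda_n+x)^2}\le\frac{C\epsilon}x+o(1).
\end{equation}
If $\mu_n\to\infty$ along a subsequence, then $V_n/\mu_n$ is bounded away from zero in probability by (\ref{vlow}). Then (\ref{dec}) and (\ref{cheb}) give $W_n\to\infty$, which is impossible. So $\mu_n$ is bounded for each $\epsilon$, and $\limsup P(W_n<-2x)\le C\epsilon/x$. As $W_n$ does not depend on $\epsilon$, its negative part tends to zero in probability.

The limits of $Z_n$ and $Z_n+W_n$ are both symmetric, so $E\{\arctan(Z_n+W_n)-\arctan Z_n\}\to0$. The negative part of this bounded difference tends to zero, and hence the difference tends to zero in $L^1$. Since $Z_n$ is tight, $W_n=o_P(1)$.

Now fix $\epsilon$. We have shown that $\Lambda_n+\sqrt nR_n+V_n=o_P(1)$, where $V_n\ge0$. If $\Lambda_n$ stayed away from zero along a subsequence, Cantelli's inequality would keep $P(\Lambda_n+\sqrt nR_n\ge\Lambda_n/2)$ away from zero. Thus $\Lambda_n\to0$, and then $V_n=o_P(1)$. Since $\Xi_n$ is tight, (\ref{vlow}) forces $P(M_n\ge1)\to0$, that is, $\mu_n\to0$. By (\ref{gam}), $\Gamma_n\to0$.

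\medskip\noindent
\emph{Step 4: necessity of $\sum\pi\rho^2<\infty$.} Assume only that $\Delta<\infty$ and that $\sqrt n(\Dn-\Delta)$ is tight. Then $\sum T\to\sum\pi\rho$ in probability, and Scheff\'e's argument gives $\sum|T-\pi\rho|\to0$ in probability.

Fix a finite set $F$ of cells of positive probability. Redraw each observation in $F$ independently from $\pi(\cdot\mid F)$. This gives counts $n^\circ_{ij}$ and a statistic $\Dn^\circ$ with the same law as $\Dn$. Outside $F$, the term $T_{ij}$ is multiplied by $(n_{i+}/n_{i+}^\circ)(n_{+j}/n_{+j}^\circ)$, and only finitely many margins change. Expanding these factors and the terms in $F$ gives
\[
\sqrt n(\Dn^\circ-\Dn)=\frac1{\sqrt n}\sum_F\psi_{ij}(n^\circ_{ij}-n_{ij})+o_P(1)\xrightarrow{d}N\{0,\,2\pi(F)\Var(\psi\mid F)\}.
\]
The left side is tight uniformly in $F$, so these variances are bounded in $F$. Hence $\psi\in L^2(\pi)$.

Let $P_X$ and $P_Y$ be the conditional expectations given $X$ and given $Y$. The operator $P_XP_Y$ on $L^2(\pi)$ has squared Hilbert--Schmidt norm $\Delta+1$, so it is compact. Its fixed vectors are the functions that are constant on the connected components of the support of $\pi$, where cells sharing a row or column are adjacent. There are thus finitely many components. Let $P_0$ be the conditional expectation given the component. By compactness there is $\lambda<1$ such that $P_0\phi=0$ implies $\|P_XP_Y\phi\|\le\lambda\|\phi\|$, and therefore
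\[
(1-\lambda)\|\phi\|\le\|\phi-P_X\phi\|+\|\phi-P_Y\phi\|.
\]
Put $\rho^{(k)}=\min(\rho,k)$ and $\phi=\rho^{(k)}-P_0\rho^{(k)}$. We have $P_0\psi=0$, and both $\rho^{(k)}$ and $\rho-\rho^{(k)}$ are nondecreasing functions of $\rho$. Hence
\begin{align*}
\|\psi\|\|\phi\|\ge E\psi\rho^{(k)}&=E\,\mathrm{Cov}(\rho,\rho^{(k)}\mid X)+E\,\mathrm{Cov}(\rho,\rho^{(k)}\mid Y)\\
&\ge\|\phi-P_X\phi\|^2+\|\phi-P_Y\phi\|^2\ge\tfrac12(1-\lambda)^2\|\phi\|^2.
\end{align*}
So $\|\phi\|$ is bounded in $k$. Also $0\le P_0\rho^{(k)}\le P_0\rho$, which takes finitely many values. Letting $k\to\infty$ gives $\rho\in L^2(\pi)$.\qed

\section*{A.4. Proof of Theorem \ref{thm2}}
The product $I_nJ_n$ is of order $n^{1/a+1/b}$. If $1/a+1/b>1$, Lemma \ref{lem2} gives $E\Dn\ge cI_nJ_n/n$ and $\Var\Dn\le CI_nJ_n/n$ for large $n$, which proves the first claim. From now on let $1/a+1/b<1$, and put $\gamma'=1-1/a\le\gamma$. Then $1/d_n=n^{1-1/(a\gamma)+o(1)}$, and $0<1-1/(a\gamma)<1$.

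\medskip\noindent
\emph{Step 1: an independent array.} Given $(X,Y)$, let $\xi-1$ and $\zeta-1$ be independent Poisson variables with means $np_X$ and $nq_Y$. As $y\to0$, we have $P(q_Y\le y)\sim C_Yy^\gamma$ with $C_Y=B^{1/b}/(b-1)$. By Poisson concentration,
\[
P(\zeta<z)\le C(z/n)^\gamma\quad(z>0),\qquad
P(\zeta<z)\sim C_Y(z/n)^\gamma\quad(z\to\infty,\ z/n\to0).
\]
The same statements hold for $\xi$, with $\gamma'$ and a constant $C_X$. The upper bounds also hold for $1+nq_Y$ and $1+np_X$.

If $a<b$, then $n^{\gamma'}P(\xi=k)\to C_X\gamma'\,\Gamma(k-1+\gamma')/(k-1)!$ for each $k$, where $\Gamma(\cdot)$ is the gamma function, and $n^{\gamma'}E(\xi^{-\gamma};\xi>K)\le CK^{\gamma'-\gamma}$. If $a=b$, then $E\xi^{-\gamma}\le Cn^{-\gamma}\log n$, and $E(\xi^{-\gamma};\xi\le z)\sim C_X\gamma n^{-\gamma}\log z$ when $z\to\infty$ and $z/n\to0$.

Suppose first that $X$ and $Y$ are independent. Conditioning on $\xi$, these estimates give a constant $C_1>0$ such that, for all $x>0$,
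\begin{equation}\label{tail}
nP\Big(\frac1{\xi\zeta}>xd_n\Big)\to C_1x^{-\gamma},\qquad
nP\Big(\frac1{\xi\zeta}>xd_n\Big)+nP(w_{XY}>xd_n)\le Cx^{-\gamma}.
\end{equation}
For general $\pi$ the upper bound persists because $\rho$ is bounded. Any fixed row or column makes an exponentially small contribution to the first probability, since $1/d_n=o(n)$. So the limit also persists, with $C_1$ multiplied by $\rho_\infty$.

Integrating the bound in (\ref{tail}) gives, for $\epsilon\in(0,1)$,
\begin{equation}\label{trunc}
nE\Big(\frac1{\xi\zeta};\frac1{\xi\zeta}\le\epsilon d_n\Big)+nE(w_{XY};w_{XY}\le\epsilon d_n)\le C\epsilon^{1-\gamma}d_n.
\end{equation}
Take $n$ independent copies of $(X,Y,\xi,\zeta)$. By (\ref{tail}), the points $1/(d_n\xi_k\zeta_k)$ converge to a Poisson process on $(0,\infty)$ with intensity proportional to $x^{-\gamma-1}dx$. By (\ref{trunc}), their sum converges to the sum of its points. This is the stable variable $S$.

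\medskip\noindent
\emph{Step 2: cells of small weight.} Apply Lemma \ref{lem3} with $y_n=\epsilon d_n$, and let $\cB_n$ be the complement of $\cC_n$. By (\ref{tail}) and (\ref{trunc}),
\[
\sum_{\cC_n}e\le C\epsilon^{1-\gamma}d_n,\qquad
ER_n^2\le C\epsilon^{2-\gamma}d_n^2+o(1/n),\qquad
n\pi(\cB_n)\le C\epsilon^{-\gamma}.
\]
In particular $\sum_{\cB_n}\pi\rho=O(1/n)=o(d_n)$.

\medskip\noindent
\emph{Step 3: cells of large weight.} A column that meets $\cB_n$ has $1+nq_j<1/y_n$. The expected number of observations in its intersection with $\cB_n$ is at most
\[
Cnq_j\{ny_n(1+nq_j)\}^{-\gamma'}\le\frac C{y_nn^{\gamma'}}=O\big(n^{1/a-1/(a\gamma)}\big)=o(1).
\]
For rows the same bound holds with $\gamma$ in place of $\gamma'$. Thus the number of observations in $\cB_n$ is bounded in probability, and with probability tending to one they occupy distinct rows and columns. Each then contributes $1/(rr')$ to $\sum_{\cB_n}T$.

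Condition on these observations. Their rows and columns have total probability $O\{1/(ny_n)\}=o(1)$. By Poisson approximation and the last display, the counts of the other observations in the cells of these rows and columns are within $o(1)$ in total variation of independent Poisson counts with means $n\pi_{ij}$. The row and column totals share only the boundedly many cells where the lines cross. Each such cell has mean at most $Cnp_iq_j=o(nq_j)$. Replacing its count by an independent copy in the column total changes that total by a factor $1+o_P(1)$.

It follows that $d_n^{-1}\sum_{\cB_n}T$ can be coupled, up to $o_P(1)$, with
\[
\sum_{k=1}^n\frac{1_{\cB_n}(X_k,Y_k)}{d_n\xi_k\zeta_k}.
\]
Since $E\{1/(\xi\zeta)\mid X,Y\}\le Cw_{XY}$, removing the indicators changes this sum by at most $C\epsilon^{1-\gamma}$ in mean. Letting $\epsilon\to0$ sufficiently slowly and combining the three steps gives the expansion. The last assertions follow by comparing $d_n$ with $n^{-1/2}$.\qed

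\section*{A.5. Proof of Theorem \ref{thm3}}
(i) Here $\widehat\theta_n\to0$ in probability. Both critical values tend to zero by (\ref{crit}) and (\ref{critp}), while $\liminf\Dn\ge\Delta>0$.

\medskip\noindent
(ii) Pass to a subsequence on which $I_nJ_n/n\ge2\theta>0$. Then $\widehat\theta_n\ge\theta$ with probability tending to one, and $z_n\ge\theta-o_P(1)$. On the event $\widehat\theta_n\ge\theta$, Lemma \ref{lem1} and the Paley--Zygmund inequality give $P^*(L_n\ge\theta/2)\ge\theta/(4\theta+8)$. Also $Q_n\to1$ in $P^*$-probability, for almost every sample sequence. So for $\alpha<\theta/(4\theta+8)$, both critical values are at least $\theta/3$ with probability tending to one.

Both margins have infinite support, because $I_n$ and $J_n$ are $o(n)$. Put $\bar p=\sum_{i>m}p_i$ and $\bar q=\sum_{j>m}q_j$, and define
\[
\rho_{ij}=1-\frac{1(i>m)-\bar p}{1-\bar p}\cdot\frac{1(j>m)-\bar q}{1-\bar q}.
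\]
For large $m$ this gives a distribution with margins $p$ and $q$, and
\[
0<\Delta=\frac{\bar p\bar q}{(1-\bar p)(1-\bar q)}<\frac\theta4.
\]
The cells with $i,j>m$ have probability zero. Lemma \ref{lem2} therefore gives $E\Dn\le\Delta+Cm(I_n+J_n)/n\to\Delta$. Since $\liminf\Dn\ge\Delta$, we get $\Dn\to\Delta$ in probability, and the power tends to zero along the subsequence.

\medskip\noindent
(iii) Let $\rho_0=\sup_{i,j>m}\rho_{ij}<1$. By (\ref{mom}), $EQ_n\le C(\Delta+1)$. Each row or column contributes at most $1$ to $L_n$. For $i,j>m$ we have $G\le(1-ps)(1-qt)$, so (\ref{two}) gives
\[
E\frac N{rr'}\le\frac{\rho_0}n\{1-(1-p)^n\}\{1-(1-q)^n\}.
\]
Hence $E\Dn\le\rho_0I_nJ_n/n+C$. Lemma \ref{lem2} gives $\Var\Dn\le C(1+I_nJ_n/n)$. Both critical values are at least $\{1-o_P(1)\}I_nJ_n/n$, and Chebyshev's inequality proves the claim.

\medskip\noindent
(iv) Choose $m$ so that $\rho=1$ outside $\{1,\ldots,m\}^2$, and let $L_n'$ be the part of $L_n$ with $i,j>m$. We have $|\Dn-L_n'|\le2m+1+Q_n$, which has bounded mean under both $\pi$ and $P^*$.

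The permutation mean $\mu_n^*$ and standard deviation $s_n^*$ of $L_n'$ depend only on $n$ and on the totals of the rows and columns beyond $m$. The numbers of rows and columns with exactly one observation are of order $n^{1/a}$ and $n^{1/b}$ in probability (Karlin, 1967). These observations have scores $1$ in (\ref{permvar}), while the mean scores tend to zero. Hence $s_n^*\to\infty$ in probability. The scores are bounded, so the combinatorial Berry--Esseen bound of Bolthausen (1984) shows that the permutation law of $(L_n'-\mu_n^*)/s_n^*$ is within $C/s_n^*$ of $N(0,1)$ in Kolmogorov distance. Therefore $(z_n^*-\mu_n^*)/s_n^*$ tends in probability to the standard normal $1-\alpha$ quantile.

A sample from $\pi$ can be coupled with one from $(p_iq_j)$ so that they agree outside $\{1,\ldots,m\}^2$. The variable $(L_n'-\mu_n^*)/s_n^*$ is the same for both samples. For the second sample, its law given the margins is the permutation law. So $(\Dn-\mu_n^*)/s_n^*\xrightarrow{d}N(0,1)$ under $\pi$, and the power tends to $\alpha$.\qed

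\section*{A.6. Proofs of Theorem \ref{thm4} and Corollary \ref{cor1}}
Fix a small $\epsilon>0$; the constants $c$ and $C$ below do not depend on it. Let $1/M\le\rho\le M$, and put
\[
f(i)=\log(1/p_i),\qquad h_n(k)=\sum_{i\le k}\{f(i)-\log n\}_+.
\]
Let $h_n'$ be the analogue of $h_n$ for columns. All estimates for rows have counterparts for columns.

\medskip\noindent
\emph{Step 1: the cost of extra categories.} Since $a,b>2$, we can take $m_n=\lfloor n^\lambda\rfloor$ with $\lambda<1/2$ so close to $1/2$ that, for some $\delta>0$ and large $n$,
\begin{equation}\label{mn}
f(m_n)\ge(1+\delta)\log n,\qquad n\sum_{i>m_n}p_i=o(\sqrt n).
\end{equation}
Uniformly in $k\ge1$,
\begin{equation}\label{dbl}
k\{f(2k)+\log n\}\le Ch_n(k)+o(\sqrt n).
\end{equation}
Indeed, regular variation gives $f(2k)\le Cf(\lceil k/2\rceil)$. If $f(\lceil k/2\rceil)\ge(1+\delta)\log n$, then $h_n(k)\ge ckf(\lceil k/2\rceil)$. Otherwise $k\le2m_n$, and the left side of (\ref{dbl}) is $O(m_n\log n)$.

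From (\ref{dbl}) we get $h_n(\lceil(1+\epsilon)k\rceil)\le(1+C\epsilon)h_n(k)+o(\sqrt n)$. Hence, for fixed $\theta>0$ and large $n$,
\begin{equation}\label{Hreg}
H_n(\theta)\ge c\sqrt{\theta n}\log n,\qquad H_n\{(1+\epsilon)\theta\}\le(1+C\epsilon)H_n(\theta).
\end{equation}

Let $U_n(k)$ be the sum of $\prod_{i\in F}np_i$ over all sets $F$ of $k$ rows. For any $x>0$ we have $U_n(k)\le x^k\prod_i(1+np_i/x)$. Taking $x=np_k^{1-\epsilon}$ gives
\[
U_n(k)\le\prod_{i\le k}(2np_ip_k^{-\epsilon})\cdot\exp\Big(p_k^{\epsilon-1}\sum_{i>k}p_i\Big).
\]
The last exponent is at most $C_\epsilon k$. If $a<\infty$, this follows from $p_i=i^{-a+o(1)}$. If $a=\infty$, the exponent is at most $\sum_ip_i^\epsilon<\infty$. Also $\sum_{i\le k}\log(np_i)\le-h_n(k)+m_n\log n$. By (\ref{dbl}), uniformly in $k$,
\begin{equation}\label{U}
\log\{M^kU_n(k)\}\le-(1-C\epsilon)h_n(k)+o(\sqrt n).
\end{equation}

\noindent
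\emph{Step 2: the function $\kappa$.} The level sets of $\KL(\cdot\|\pi)$ are compact and $\Delta(\cdot)$ is lower semicontinuous. So the infimum defining $\kappa$ is attained, $\kappa(\theta)>0$ for $\theta<\Delta$, and $\kappa(\theta)\to\kappa(0)$ as $\theta\downarrow0$. Also $\kappa(\Delta)=0$. By (\ref{Hreg}), $\mathcal E_n$ is of order $\min\{n,H_n(1)\}$, and $\mathcal E_n/\sqrt n\to\infty$.

Put $\theta_g=\Delta(1+\epsilon)^{-g}$ for $0\le g\le g_0$, with $g_0$ so large that $\kappa(\theta_{g_0})\ge(1-\epsilon)\kappa(0)$. Rounding $\theta$ up to the grid shows that, for large $n$,
\begin{equation}\label{grid}
\mathcal E_n\le\min\Big[n\kappa(0),\ \min_g\{n\kappa(\theta_g)+H_n(\theta_g)\}\Big]\le(1+C\epsilon)\mathcal E_n.
\end{equation}

For a distribution $\nu$, let $\nu^m$ be obtained by merging all rows beyond $m$ into row $1$ and all columns beyond $m$ into column $1$. The bounds on $\rho$ give $\delta_m:=\max_{i,j\le m}\log(\pi^m_{ij}/\pi_{ij})\to0$. Moreover,
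\begin{equation}\label{merge}
\Delta(\nu^m)\le\Delta(\nu),\qquad
\KL(\nu^m\|\pi)\le\KL(\nu^m\|\pi^m)+\delta_m\le\KL(\nu\|\pi)+\delta_m.
\end{equation}

\noindent
\emph{Step 3: upper bound on $\beta_n$.} Put $k_n=\lfloor n/\sqrt{\log n}\rfloor$. By (\ref{dbl}) and (\ref{U}),
\[
P(\Ih\ge k_n)\le U_n(k_n)\le\exp(-cn\sqrt{\log n}).
\]
This is negligible because $\mathcal E_n=O(n)$. We may thus restrict to the event $\Omega_n=\{\Ih,\Jh<k_n\}$.

Let $\widehat\pi$ be the empirical distribution. We claim that for fixed $\theta\ge0$ and $\theta'\in(0,\infty]$, and for sufficiently large fixed $m$,
\begin{equation}\label{joint}
\log P\{\Omega_n,\ \widehat\theta_n\ge\theta,\ \Delta(\widehat\pi^m)\le\theta'\}
\le-(1-C\epsilon)\{n\kappa(\theta')+H_n(\theta)\}+o(\sqrt n).
\end{equation}
On the event $\Ih=k$, $\Jh=l$, choose one observation from each nonempty row and one from each nonempty column. Take a union bound over the set of rows, the set of columns, and the at most $n^{k+l}$ positions of the chosen observations. An observation may be chosen for both a row and a column. Since $\pi_{ij}\le Mp_iq_j$, the chosen positions have the prescribed rows and columns with probability at most $M^k\prod p_i\prod q_j$. By (\ref{U}), the sum of these probabilities is at most
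\[
\exp[-(1-C\epsilon)\{h_n(k)+h_n'(l)\}+o(\sqrt n)].
\]
The other $n-o(n)$ observations are independent of the chosen ones. Their merged empirical distribution must lie within $o(1)$ of the closed set $\{\Delta\le\theta'\}$. By Sanov's theorem on $\{1,\ldots,m\}^2$ and (\ref{merge}), this has probability at most $\exp[-n\{\kappa(\theta')-\delta_m-o(1)\}]$. If $\kappa(\theta')=0$, we use the bound $1$ instead. Summing over the at most $n^2$ pairs with $kl\ge\theta n$ proves (\ref{joint}).

If the Chi-square test accepts, then $\Delta(\widehat\pi^m)\le\Dn\le\widehat\theta_n+o(1)$ on $\Omega_n$, by (\ref{crit}). We apply (\ref{joint}) in three cases.
\begin{itemize}
\item If $\Delta(\widehat\pi^m)\le\theta_{g_0}$, take $\theta=0$ and $\theta'=\theta_{g_0}$.
\item If $\theta_{g+1}<\Delta(\widehat\pi^m)\le\theta_g$, take $\theta=\theta_g(1+\epsilon)^{-2}$ and $\theta'=\theta_g$.
\item If $\Delta(\widehat\pi^m)>\Delta$, take $\theta=\Delta/(1+\epsilon)$ and $\theta'=\infty$.
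\end{itemize}
By (\ref{Hreg}) and (\ref{grid}), each of these finitely many events has probability at most $\exp\{-(1-C\epsilon)\mathcal E_n\}$. Hence $\liminf(-\log\beta_n)/\mathcal E_n\ge1$.

\medskip\noindent
\emph{Step 4: lower bound on $\beta_n$.} It suffices to match the smallest term in (\ref{grid}).

For the term $n\kappa(0)$, (\ref{merge}) provides a finitely supported independent distribution $\nu$ with $\KL(\nu\|\pi)\le(1+\epsilon)\kappa(0)$. Under $\nu$ the Chi-square test accepts with probability bounded away from zero. A change of measure gives $\beta_n\ge\exp\{-n\KL(\nu\|\pi)-o(n)\}$.

Now let $\theta=\theta_g$ give the smallest term, so that $H_n(\theta)=O(n)$. Choose $k,l$ attaining $H_n\{(1+2\epsilon)\theta\}$. By (\ref{dbl}), $k+l=o\{H_n(\theta)\}=o(n)$. Call a sample of size $n-k-l$ \emph{good} if it lies in $\{1,\ldots,m_n\}^2$, its value of $\widehat\Delta$ is at most $(1+\epsilon)\theta$, and at least a fixed positive fraction of it lies in a fixed cell $(i_0,j_0)$. For a suitable cell and fraction,
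\begin{equation}\label{good}
\log P(\text{good})\ge-(1+2\epsilon)n\kappa(\theta)-o(\sqrt n).
\end{equation}

For $\theta<\Delta$, this follows by changing measure to a finitely supported $\nu$ with $\Delta(\nu)\le\theta$ and $\KL(\nu\|\pi)\le(1+\epsilon)\kappa(\theta)$, which exists by (\ref{merge}). For $\theta=\Delta$, the sample lies in $\{1,\ldots,m_n\}^2$ with probability $e^{-o(\sqrt n)}$, by (\ref{mn}). Given this event, it is i.i.d.\ from a distribution whose ratio is $\{1+o(1)\}\rho$ uniformly. By Lemma \ref{lem2}, its statistic has mean at most $\Delta+o(1)+Cm_n^2/n=\Delta+o(1)$. Markov's inequality and the law of large numbers show that it is good with conditional probability at least $\epsilon/4$. This proves (\ref{good}).

Complete a good sample with one observation in $(i,j_0)$ for each $i\le k$ and one in $(i_0,j)$ for each $j\le l$. Each addition increases $\sum T$ by at most $(2N+1)/\{(1+r)(1+r')\}\le2/\max(r,r')=O(1/n)$. So $\Dn\le(1+\epsilon)\theta+o(1)$. On the other hand, $\Ih\ge k$ and $\Jh\ge l$, so $z_n\ge(1+2\epsilon)\theta-o(1)$. The test therefore accepts.

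Put the at most $2m_n$ added observations that lie in $\{1,\ldots,m_n\}^2$ at fixed positions. Each of the others can be placed at any of at least $n/2$ positions, and different placements give disjoint events. With a constant $c_0>0$ depending on $(i_0,j_0)$, we obtain
\begin{align*}
\beta_n&\ge P(\text{good})\,n^{-2m_n}\prod_{i\le k}(c_0np_i)\prod_{j\le l}(c_0nq_j)\\
&\ge P(\text{good})\exp\{-h_n(k)-h_n'(l)-O(k+l)-o(\sqrt n)\}.
\end{align*}
By (\ref{Hreg}), (\ref{grid}) and (\ref{good}), $-\log\beta_n\le(1+C\epsilon)\mathcal E_n$ for large $n$.

\medskip\noindent
\emph{Step 5: the permutation test.} Here the constants may depend on $\alpha$ and on a fixed $\epsilon$. By (\ref{critp}), acceptance implies $\Delta(\widehat\pi^m)\le\Delta/2$ or $\widehat\theta_n\ge\alpha\Delta/2$. Then (\ref{joint}) and (\ref{Hreg}) give $-\log\beta_n\ge c\min\{n,H_n(1)\}$.

Conversely, by (\ref{critp}) there is a constant $\Theta$ such that $\widehat\theta_n\ge\Theta$ implies $z_n^*\ge3\Delta$. If $H_n(1)\le n$, repeat Step 4 with $\theta=\Delta$ and with $k,l$ attaining $H_n(\Theta)$. This gives $-\log\beta_n\le CH_n(1)$. If $H_n(1)>n$, use $\beta_n\ge\pi_{11}^n$. This completes the proof of Theorem \ref{thm4}.

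\medskip\noindent
\emph{Proof of Corollary \ref{cor1}.} (i) Here $H_n(\Delta)=O(\sqrt n\log n)=o(n)$. Since $\kappa(\theta)>0$ for $\theta<\Delta$, (\ref{Hreg}) gives $\mathcal E_n\sim H_n(\Delta)$. By (\ref{dbl}), the minimizing $k$ and $l$ are $O(\sqrt n)$, and so both are of order $\sqrt n$. In that range
\[
h_n(k)+h_n'(l)\sim\tfrac12\{(a-2)k+(b-2)l\}\log n.
\]
Minimizing subject to $kl\ge\Delta n$ gives the result.

(ii) For $\theta>0$ the minimizers are again of order $\sqrt n$, and $h_n(k)+h_n'(l)\sim(Ak^2+Bl^2)/2$. Hence $H_n(\theta)/n\to\sqrt{AB}\,\theta$. By monotonicity the convergence is uniform on $[0,\Delta]$, which gives the limit.

For the strict inequality, let $\nu=(p_i'q_j')$ attain $\kappa(0)$. We have
\[
\KL(\nu\|\pi)=\KL(p'\|p)+\KL(q'\|q)-\sum_{i,j}p_i'q_j'\log\rho_{ij}.
\]
Minimizing in $p'$ shows that $p_i'$ is proportional to $p_i\exp(\sum_jq_j'\log\rho_{ij})>0$, and likewise $q_j'>0$. Since $\pi$ is dependent, some $2\times2$ subtable has odds ratio different from $1$. Add $x$ to the diagonal cells of this subtable of $\nu$, and subtract $x$ from its other two cells. For small $x$ of the appropriate sign, $\KL(\nu\|\pi)$ decreases by a multiple of $|x|$, while $\Delta(\nu)=O(x^2)$.

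(iii) Here $H_n(\theta)/n\to\infty$ for every $\theta>0$, so $\mathcal E_n/n\to\kappa(0)$.\qed

\section*{A.7. Proof of Theorem \ref{thm5}}
A point mass on a cell of positive probability shows that $\kappa(0)<\infty$. Compactness of the level sets of $\KL(\cdot\|\pi)$ shows that $\kappa(0)>0$. If $\nu$ is independent and $\KL(\nu\|\pi)<\infty$, any test of level $\alpha$ accepts with $\nu$-probability at least $1-\alpha$. The change of measure in Stein's lemma gives $\beta_n\ge\exp\{-n\KL(\nu\|\pi)-o(n)\}$. So no exponent exceeds $\kappa(0)$.

Consider any sequence of tables, with sizes tending to infinity, whose empirical distributions converge in $\ell^1$ to a dependent $\nu$. Then $\widehat D_n$ and $\widetilde D_n$ have a positive limit. Under $P^*$ the empirical distribution converges in probability to the product of the margins of $\nu$, so their critical values tend to zero. Similarly, $\liminf Q_n\ge1+\Delta(\nu)>1$ by Fatou's lemma, while the critical value of $Q_n$ tends to $1$ by Lemma \ref{lem1}. Each of the three tests therefore eventually rejects along the sequence.

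For any one of the tests, let $\mathcal A_k$ be the $\ell^1$ closure of the set of empirical distributions that it accepts at some sample size $n\ge k$. These closed sets decrease, and we have shown that their intersection contains only independent distributions. On a countable space, $\ell^1$ convergence of distributions is weak convergence. Sanov's theorem (Dembo \& Zeitouni, 1998, Theorem 6.2.10) gives, for every $k$,
\[
\liminf_{n\to\infty}\Big(-\frac1n\log\beta_n\Big)\ge\inf_{\nu\in\mathcal A_k}\KL(\nu\|\pi).
\]
By compactness of the level sets, the right side increases to the infimum over $\bigcap_k\mathcal A_k$, which is at least $\kappa(0)$.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Antos, A. \& Kontoyiannis, I. (2001). Convergence properties of functional estimates for discrete distributions. \emph{Random Structures \& Algorithms} 19, 163--193.

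Berrett, T.B., Kontoyiannis, I. \& Samworth, R.J. (2021). Optimal rates for independence testing via $U$-statistic permutation tests. \emph{Ann. Statist.} 49, 2457--2490.

Berrett, T.B. \& Samworth, R.J. (2021). USP: an independence test that improves on Pearson's chi-squared and the $G$-test. \emph{Proc. R. Soc. A} 477, 20210549.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66, 379--386.

Cochran, W.G. (1952). The $\chi^2$ test of goodness of fit. \emph{Ann. Math. Statist.} 23, 315--345.

Dembo, A. \& Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.

Haberman, S.J. (1988). A warning on the use of chi-squared statistics with frequency tables with small expected cell counts. \emph{J. Amer. Statist. Assoc.} 83, 555--560.

Haldane, J.B.S. (1940). The mean and variance of $\chi^2$, when used as a test of homogeneity, when expectations are small. \emph{Biometrika} 31, 346--355.

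Harsha, K.V., Ravi, J. \& Koch, T. (2024). On the second-order asymptotics of the Hoeffding test and other divergence tests. arXiv:2403.03537.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.} 36, 369--401.

Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.} 17, 373--401.

Meng, R.C. \& Chapman, D.G. (1966). The power of chi square tests for contingency tables. \emph{J. Amer. Statist. Assoc.} 61, 965--975.

Mitra, S.K. (1958). On the limiting power function of the frequency chi-square test. \emph{Ann. Math. Statist.} 29, 1221--1233.

Morris, C. (1975). Central limit theorems for multinomial sums. \emph{Ann. Statist.} 3, 165--188.

Quine, M.P. \& Robinson, J. (1985). Efficiencies of chi-square and likelihood ratio goodness-of-fit tests. \emph{Ann. Statist.} 13, 727--742.

Rempa{\l}a, G.A. \& Weso{\l}owski, J. (2016). Double asymptotics for the chi-square statistic. \emph{Statist. Probab. Lett.} 119, 317--325.

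Sz\'ekely, G.J., Rizzo, M.L. \& Bakirov, N.K. (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.} 35, 2769--2794.

Zelterman, D. (1987). Goodness-of-fit tests for large sparse multinomial distributions. \emph{J. Amer. Statist. Assoc.} 82, 624--629.

Zhang, Q. (2024). On the asymptotic distributions of some test statistics for two-way contingency tables. arXiv:2409.14255.

Zhang, Z. \& Zhang, X. (2012). A normal law for the plug-in estimator of entropy. \emph{IEEE Trans. Inform. Theory} 58, 2745--2747.

Zhu, S., Chen, B., Chen, Z. \& Yang, P. (2021). Asymptotically optimal one- and two-sample testing with kernels. \emph{IEEE Trans. Inform. Theory} 67, 2074--2092.
\par\endgroup

\end{document}
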